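# A Maximal Computational–Statistical Gap for Best-Arm Identification in Correlated Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best-arm identification in the correlated bandit model of Gupta, Joshi and Yağan. There the player knows *pseudo-rewards*, which are upper bounds on the expected reward of one arm given the reward of another. They asked for an algorithm that uses this knowledge optimally. We show that, unless NP = RP, no polynomial-time algorithm can be guaranteed to gain anything from it. There are $K$-armed Bernoulli instances with gap $\Delta$ on which $O(\log(1/\delta))$ samples suffice, yet every polynomial-time algorithm needs $\Omega(K\Delta^{-2}\log(1/\delta))$. Up to a factor arbitrarily close to one, this is the cost of ignoring the correlations.

We also locate the boundary of this phenomenon in two ways. First, the gap appears when the pseudo-rewards are loose by $(1+\alpha)\Delta$, while at $(1-\alpha)\Delta$ a polynomial-time algorithm attains the optimal leading term within a constant factor. Second, on a minor-closed class of correlation graphs, efficient optimality is possible exactly when the class excludes a planar graph. For algorithms that reason about only a small constant fraction of the arms at a time, including C-LUCB, the lower bound needs no complexity assumption.

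## 1 Introduction

In a *multi-armed bandit* problem, a player repeatedly selects one of $K$ arms and sees a random reward from that arm alone. In fixed-confidence *best-arm identification*, the player must name the arm of largest mean with error probability at most $\delta$, and pays for each sample.

**Best-arm identification with independent arms.** Suppose nothing links the arms and each suboptimal arm trails the best by about $\Delta$. Then the cost is of order $K\Delta^{-2}\log(1/\delta)$. Simple algorithms such as LUCB [3] nearly achieve this, and the exact constant is known [4].

**Best-arm identification with correlated arms.** A user's reactions to related advertisements are usually correlated. Gupta, Joshi and Yağan [1], building on [2], describe partial knowledge of such correlations by a table of bounds
$$\mathbb E[R_\ell\mid R_k=r]\le s_{\ell,k}(r).$$
Their C-LUCB algorithm pays a $\log(1/\delta)$ term only for the *competitive* arms, which it cannot rule out from samples of the best arm. They leave open a lower bound and an algorithm that meets it.

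C-LUCB reads the table one pair of arms at a time. However, all the bounds concern one joint law, and together they can imply much more. With unlimited computation, general theory extracts all of this information as $\delta\to0$ [7]. We ask how much of it an efficient algorithm can use.

**The gap is as large as possible.** In the worst case an efficient algorithm can use none of it (Theorem 1). We construct instances on which the table reduces the cost to $O(\log(1/\delta))$, independently of $K$ and $\Delta$. Unless NP = RP, no polynomial-time algorithm saves even one percent of the independent-arm cost on all of them. The arms in these instances are strongly positively correlated, and the table is accurate to order $\Delta$. A related construction shows that even guessing the best arm is hard (Theorem 4).

**When correlations can be used efficiently.** We prove a closed-form lower bound that holds for every table. An efficient algorithm matches it within a constant factor when the table is accurate to $(1-\alpha)\Delta$ (Theorem 2). Since Theorem 1 applies at $(1+\alpha)\Delta$, the threshold is sharp. We also classify the minor-closed patterns of known entries that allow an efficient optimal algorithm (Theorem 3).

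**Organization of the paper.** Section 2 gives the model and Section 3 reviews earlier work. Section 4 presents the algorithm behind our upper bounds. Section 5 states the main results with proof sketches, and Section 6 gives variants. Full proofs are in the appendices.

## 2 The Correlated Multi-Armed Bandit Model

### 2.1 Problem formulation

Each round draws a fresh vector $R\in\{0,1\}^K$ from an unknown law $P$, and the player sees one chosen coordinate. Section 6.3 treats rewards in $[0,1]$.

**Definition 1 (Tables and instances).** A *table* $s$ consists of rationals $s_{\ell,k}(r)\in[0,1]$, for $k\neq\ell$ and $r\in\{0,1\}$. The law $P$ is *consistent* with $s$ if
$$\mathbb E[R_\ell\mathbf 1\{R_k=r\}]\le s_{\ell,k}(r)\Pr(R_k=r)\quad\text{for all }k\ne\ell\text{ and }r.\tag{1}$$
Let $\mathcal M(s)$ be the polytope of mean vectors of consistent laws. An *instance* is a pair $(s,\mu)$ where $\mu\in\mathcal M(s)$ has a unique best arm $k^*$. We write $\Delta_k=\mu_{k^*}-\mu_k$ and $\Delta=\min_{k\ne k^*}\Delta_k$.

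Put $d(k,\ell)=\Pr(R_k=1,R_\ell=0)$, so that $\mu_k-\mu_\ell=d(k,\ell)-d(\ell,k)$. Then (1) is equivalent to
$$(1-s_{\ell,k}(1))\,\mu_k\ \le\ d(k,\ell)\ \le\ s_{k,\ell}(0)\,(1-\mu_\ell)\quad\text{for all }k\ne\ell.\tag{2}$$

The expected pseudo-reward $\phi_{\ell,k}=\mathbb E[s_{\ell,k}(R_k)]$ is at least $\mu_\ell$. We call $\max_{k\ne\ell}(\phi_{\ell,k}-\mu_\ell)$ the *looseness* of the instance.

An algorithm receives $s$ and $\delta\le1/4$, may randomize, and stops after $\tau$ samples. It is *$\delta$-correct* if, for every $s$ and every mean vector in $\mathcal M(s)$, it outputs a strictly suboptimal arm with probability at most $\delta$. It is *efficient* if, on every reward sequence, its first $t$ actions take time polynomial in $t$ and the input length.

### 2.2 The optimal sample complexity

Let $\mathrm{kl}$ denote Bernoulli relative entropy. Take a set $\mathcal N\subseteq[0,1]^K$ and a vector $x$ with a unique best arm. An *alternative* to $x$ is a point of $\mathcal N$ at which that arm is strictly suboptimal. Call $v\in(0,\infty)^K$ *sufficient* for $x$ if
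$$\sum_k v_k\,\mathrm{kl}(x_k,\lambda_k)\ge1\quad\text{for every alternative }\lambda.\tag{3}$$
The *characteristic time* $T(\mathcal N,x)$ is the infimum of $\|v\|_1$ over sufficient $v$. We set
$$T^*=T(\mathcal M(s),\mu),\qquad T^{\rm ind}=T([0,1]^K,\mu).$$
Every $\delta$-correct algorithm has $\mathbb E\tau\ge T^*\,\mathrm{kl}(1-\delta,\delta)$ [4, 5]. The quantity $T^{\rm ind}$ is the optimal constant when the table is ignored.

By Pinsker's inequality, $v$ is sufficient for $\mu$ if $1/v_{k^*}+1/v_\ell\le2\Delta^2$ for all $\ell\ne k^*$. Taking $v_{k^*}=\sqrt{K-1}\,v_\ell$ gives
$$T(\mathcal N,\mu)\le\frac{(1+\sqrt{K-1})^2}{2\Delta^2}\le\frac K{\Delta^2}.\tag{4}$$

Let $\sigma(x)$ be the minimum of all $x_k$, all $1-x_k$, and the difference between the two largest coordinates of $x$.

**Definition 2 (Optimality within a factor).** A $\delta$-correct algorithm is *$\Lambda$-optimal* on a class of instances if, throughout the class and for all $\delta$,
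$$\mathbb E\tau\le\Lambda\,(1+T^*)\log(1/\delta)+\mathrm{poly}(K,1/\sigma(\mu)).$$

### 2.3 An example

Let three arms have $s_{\ell,k}(1)=0$ and $s_{\ell,k}(0)=1$, so that no two reward together. Suppose sampling shows that $\mu_1=0.4$ and $\mu_2=0.35$. Pairwise reasoning gives only $\mu_3\le0.6$. The whole table gives $\mu_3\le0.25$, so arm 3 need not be sampled.

## 3 Related Prior Work

### 3.1 Optimal algorithms for structured bandits

The characteristic time is attained asymptotically by tracking [4] and by game-based methods [6]. Degenne and Serré [7] determine the optimal asymptotic constant in dominated models, and show that it equals $T^*$ on finite alphabets. For regret, Van Parys and Golrezaei [8] handle convex structures through duality. These results do not bound the running time in terms of the size of a pseudo-reward table.

For combinatorial semi-bandits, Tzeng et al. [9] obtain polynomial time, asymptotic optimality and polynomial cost at moderate confidence together. Definition 2 is modelled on that goal. Saad et al. [12] exploit correlations by observing several arms at once, which is not allowed here.

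### 3.2 Trade-offs between samples and computation

Such trade-offs were first proved for PAC learning under cryptographic assumptions [13]. Blanc et al. [14] obtained them from NP-hardness. Intractability is also known for reinforcement learning [15] and robust bandits [16].

In our setting the arms are listed explicitly, and an efficient algorithm with polynomial sample cost always exists. Only the saving from prior knowledge is hard to obtain. We know of no published computational lower bound for the pseudo-reward model. Theorem 4 borrows from [15] the idea of simulating a learner until it touches a hidden solution.

### 3.3 Marginal polytopes

Pitowsky [17] showed that it is NP-complete to decide whether pairwise marginals come from a joint law. Bounded treewidth makes such problems tractable [18], and converses are known for inference and optimization [19, 20]. Our reduction must do more than decide consistency. Its table must be valid in both cases, must tolerate constant error in the estimated means, and must change the sample cost by the largest possible factor.

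## 4 Proposed Estimate-and-Verify Algorithm

### 4.1 Tractable relaxations

A *tractable relaxation* assigns to each table a rational polytope $\mathcal N(s)$ with $\mathcal M(s)\subseteq\mathcal N(s)\subseteq[0,1]^K$, over which linear functions can be optimized in polynomial time. One example is the cube. Another is the pairwise relaxation
$$\mathcal N_2(s)=\{\lambda\in[0,1]^K:\ \lambda_\ell\le s_{\ell,k}(0)(1-\lambda_k)+s_{\ell,k}(1)\lambda_k\ \text{ for all }k\neq\ell\}.$$

### 4.2 The algorithm

The algorithm follows the explore-then-verify pattern of [10, 11]. Fix a tractable relaxation and a rational $\beta\in(0,1]$. In phase $j=1,2,\dots$, let $\eta=2^{-j}$ and $h=4^j(K+2j)$. Let $L$ be an integer between $\log(2^j/\delta)$ and $\log(1/\delta)+j+2$.

1. **Estimation.** Sample each arm $h$ times, obtaining means $x$. Put $Z=K/\sigma(x)^2$ and $\theta=\beta/(200Z^2)$. If $\sigma(x)=0$ or $2\eta>\theta\sigma(x)$, start the next phase.
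2. **Sampling strategy.** Compute a sufficient $v$ for $x$ with $\|v\|_1\le T(\mathcal N(s),x)+\beta/4$. Draw $n_k=\max\{h,\lceil v_kL/(1-3Z\theta)\rceil\}$ fresh samples from each arm $k$.
3. **Stopping criterion.** If each fresh mean is within $2\eta$ of $x_k$, output the best arm of $x$.

**Proposition 1.** Estimate-and-Verify is efficient and $\delta$-correct. On every instance with $\sigma(\mu)>0$,
$$\mathbb E\tau\le\big(T(\mathcal N(s),\mu)+\beta\big)\log(1/\delta)+\mathrm{poly}(K,1/\sigma(\mu),1/\beta).$$

The proof is in Appendix D. If P = NP, one can optimize over the correlation polytope, and therefore [26] over its intersection with (2). Then $\mathcal M(s)$ is itself tractable and the algorithm is $1$-optimal. So a general lower bound requires a complexity assumption.

## 5 Sample Complexity Results

### 5.1 The computational–statistical gap

**Theorem 1.** For every $\alpha\in(0,1)$ there are constants $C,\Delta_0>0$ with the following property. Let $\Delta=\Delta(K)\le\Delta_0$ and $\delta=\delta(K)\le1/4$ be positive rationals computable in time $\mathrm{poly}(K)$, with $1/\Delta\le\mathrm{poly}(K)$. Then there is a family of instances such that:

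**(a)** Each $K$-armed member has smallest gap $\Delta$, means in $[1/4,3/4]$ and looseness at most $(1+\alpha)\Delta$. All its entries satisfy $0<s_{\ell,k}(0)<s_{\ell,k}(1)$.

**(b)** Each member has $T^*\le C$. One $\delta$-correct algorithm has $\mathbb E\tau\le C\log(1/\delta)$ on all members.

**(c)** Unless NP = RP, every efficient $\delta$-correct algorithm has, for infinitely many $K$, a $K$-armed member on which
$$\mathbb E\tau\ \ge\ (1-\alpha)\,T^{\rm ind}\,\mathrm{kl}(1-\delta,\delta)\ =\ \Omega\!\left(\frac K{\Delta^2}\log\frac1\delta\right).$$

*Proof sketch.* We make all arms agree except on events of probability $O(\Delta)$. By (2), knowing one mean to constant accuracy then determines the limits on every $d(k,\ell)$ to within a small fraction of $\Delta$.

We use the disagreement events to encode a graph. If the graph is far from 3-colourable, one rough estimate certifies the best arm. If it is 3-colourable, almost any arm can become best while all other means stay fixed. An algorithm that stops early therefore distinguishes the two cases, which is NP-hard. See Appendices B and C.

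### 5.2 Accurate pseudo-rewards

**Theorem 2.** Let $P$ be consistent with $s$, with means in $[1/4,3/4]$ and a unique best arm. Put
$$V=\max_{\ell\ne k^*}\left(\frac{\Pr(R_{k^*}>R_\ell)}{\Delta_\ell}\right)^2 .$$

**(a)** For every such table, $1+T^*\ge10^{-5}\,V$.

**(b)** If $\phi_{\ell,k^*}-\mu_\ell\le(1-\alpha)\Delta_\ell$ for all $\ell\ne k^*$, then $T(\mathcal N_2(s),\mu)\le32V/\alpha^2$.

Consequently, Estimate-and-Verify with $\mathcal N_2$ is $O(\alpha^{-2})$-optimal on instances with means in $[1/4,3/4]$ and looseness at most $(1-\alpha)\Delta$.

By contrast, unless NP = RP, no efficient algorithm is $o(K/\Delta^2)$-optimal at looseness $(1+\alpha)\Delta$. To see this, apply Theorem 1 with $\log(1/\delta)$ a polynomial that dominates the additive term in Definition 2.

*Proof sketch.* For (a), we add weight to the outcomes where $\ell$ beats $k^*$. We then repair all constraints at once by mixing in the zero vector and the coordinatewise minimum of two independent reward vectors. For (b), samples of $k^*$ alone suffice. See Appendix E.

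### 5.3 Sparse pseudo-rewards

An entry equal to 1 carries no information. The *correlation graph* joins two arms if some entry between them is less than 1.

**Theorem 3.** Let $\mathcal G$ be a minor-closed class of graphs, and consider instances whose correlation graph lies in $\mathcal G$.

**(a)** If $\mathcal G$ omits some planar graph, then for every fixed $\beta>0$ an efficient $\delta$-correct algorithm has
$$\mathbb E\tau\le(T^*+\beta)\log(1/\delta)+\mathrm{poly}(K,1/\sigma(\mu)).$$

**(b)** Otherwise, unless NP = RP, no efficient algorithm is $K^{1-\alpha}$-optimal for any $\alpha>0$. This holds even if correctness is required only on tables with graph in $\mathcal G$.

*Proof sketch.* In case (a) the treewidth is bounded, so $\mathcal M(s)$ is tractable. In case (b) we encode planar 3-colouring by mutual exclusions between arms. See Appendix F.

### 5.4 Comparison with the C-LUCB algorithm

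**The competitive arms.** The leading term in [1] is of order $\sum_{k\in\mathcal C}\Delta_k^{-2}\log(1/\delta)$, where $\mathcal C$ is the set of competitive arms. On the instances of Theorem 1, this exceeds the optimum by a factor of order $K/\Delta^2$. Yet no efficient algorithm improves its order on that family.

**Accurate tables.** The same leading term is always at least of order $\Delta^{-2}\log(1/\delta)$. Theorem 2 replaces $\Delta^{-2}$ by $V$, which can stay bounded as $\Delta\to0$.

**Dependence on $\delta$.** For a fixed table and $\delta\to0$, an algorithm can spread an exponential computation over many rounds. This is why asymptotic analysis misses the gap. Theorem 1 covers constant $\delta$, and also $\delta=2^{-K^c}$ for every fixed integer $c\ge1$.

## 6 Variants of the Lower Bound

The proofs for this section are in Appendix G.

### 6.1 Guessing the best arm

Theorem 1 concerns certifying an answer. Finding the answer is also hard, even for an algorithm that only has to work on statistically easy instances.

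**Theorem 4.** There are a constant $C$ and a family of instances with $\Delta\ge1/C$ on which one $\delta$-correct algorithm has $\mathbb E\tau\le C\log(1/\delta)$. Fix $\alpha>0$. Unless NP = RP, no efficient algorithm using at most $K^{1-\alpha}$ samples outputs the best arm with probability at least $2/3$ on all sufficiently large members.

So the gap also occurs with a fixed budget, and in the PAC problem proposed in [1].

### 6.2 An unconditional bound for local algorithms

Let $\mathcal M_r(s)$ contain the vectors whose restriction to any $r$ arms comes from a law consistent with the entries among those arms. Call an algorithm *$r$-local* if it is $\delta$-correct on all of $\mathcal M_r(s)$. C-LUCB is 2-local, because its correctness proof uses the table only through $\mu_\ell\le\phi_{\ell,k}$.

**Corollary 1.** For every $\alpha\in(0,1)$ there are $c>0$ and arbitrarily large instances as in Theorem 1(a) and (b) on which every $\lfloor cK\rfloor$-local algorithm has $\mathbb E\tau\ge(1-\alpha)T^{\rm ind}\,\mathrm{kl}(1-\delta,\delta)$. This holds for all $\delta\le1/4$ and any running time.

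### 6.3 Rewards in $[0,1]$

**Corollary 2.** Extend each table in Theorem 1 by $s_{\ell,k}(r)=s_{\ell,k}(0)$ for $0<r<1$. The bounds on $\mathbb E\tau$ in (b) and (c) remain true when correctness is required for all consistent laws on $[0,1]^K$, as in [1].

## 7 Concluding Remarks

Unless NP = RP, the optimal algorithm sought in [1] cannot be efficient, and in the worst case efficiency costs the entire benefit of the correlations. Accuracy below the gap restores that benefit within a constant factor, and bounded treewidth restores it fully. Several questions remain.

**Tables learned from data.** Our hard tables are constructed, and our constants are large. The results do not say that tables estimated from rating data are hard.

**Larger alphabets.** Theorems 2 and 3(a) are proved only for Bernoulli rewards. A counterpart of $V$ for general rewards would be useful.

**Moderate confidence.** We have not optimized the additive polynomial in Proposition 1.

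## Appendix A. Standard Results from Earlier Work

We use the Chernoff and Hoeffding bounds, and the fact that NP ⊆ BPP implies NP = RP. Call an $N$-vertex graph *$\gamma$-far* if every 3-colourable induced subgraph has at most $(1-\gamma)N$ vertices. The sources of Facts 2 and 3 count edges instead, which at bounded degree changes only $\gamma$.

**Fact 1 [5].** Suppose an algorithm has pulled arm $k$ exactly $n_k$ times at a bounded stopping time, and the event $E$ is determined by that time. Then
$$\sum_k\mathbb E_\mu[n_k]\,\mathrm{kl}(\mu_k,\lambda_k)\ge\mathrm{kl}({\Pr}_\mu E,{\Pr}_\lambda E).$$

**Fact 2 [21, 22].** There are an integer $q\ge4$, a rational $\gamma\in(0,1)$, and a polynomial-time map from Boolean circuits to graphs of maximum degree less than $q$. The map sends satisfiable circuits to 3-colourable graphs and unsatisfiable circuits to $\gamma$-far graphs.

**Fact 3 [23].** For some constants $q\ge4$ and $\gamma,c>0$, there are arbitrarily large $\gamma$-far graphs of maximum degree less than $q$ in which every subgraph on at most $cN$ vertices is 3-colourable.

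**Fact 4 [24].** Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every uniquely satisfiable formula. Then NP = RP.

**Fact 5 [25].** Let $z\in\mathbb F_2^N$. Suppose a randomized procedure predicts $r\cdot z$, for uniform $r$, with probability at least $1/2+\varepsilon$. Then $\mathrm{poly}(N,1/\varepsilon)$ time and calls produce a list that contains $z$ with probability at least $1/2$.

## Appendix B. Intermediate Lemmas for the Lower Bounds

### B.1 The construction

Fix $q\ge4$, a rational $\gamma\in(0,1)$ and an integer $m>q$. Let $\rho=\gamma/(100qm)$ and take a rational $0<\Delta\le\rho/10$. Put
$$\epsilon=\frac\Delta m,\qquad \xi=\frac{\gamma\epsilon}{10q}=10\rho\Delta,\qquad U=\Delta+(3+\gamma)\epsilon .$$
Then $q\epsilon\le U$ and $U+\epsilon\le2\Delta$.

The input is a list of graphs of maximum degree less than $q$, together with $n$ *contender* arms, each attached to one graph. We add two arms, called $\star$ and $0$. For each graph $G$ we also add *witness* arms $(v,i)\in V(G)\times\{0,1,2\}$.

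Two witnesses $(v,i)$ and $(w,i')$ are *adjacent* if $v=w$ and $i\ne i'$, or if $i=i'$ and $vw\in E(G)$. The resulting graph $G^\square$ has three properties.

- Its maximum degree is at most $q+1$.
- An independent set of size $t$ gives a 3-colourable induced subgraph of $G$ on $t$ vertices.
- A proper colouring $c:V(G)\to\mathbb Z_p$ with $p\ge3$ gives the proper colouring $c(v,i)=c(v)+i$ of $G^\square$. Such a colouring always exists for $p=q$.

Assign to each ordered pair an interval $[d^-(k,\ell),d^+(k,\ell)]$ as follows. A single number denotes a one-point interval.

| $k\backslash\ell$ | $\star$ | $0$ | witness | contender |
|---|---|---|---|---|
| $\star$ | – | $\Delta$ | $\Delta+\epsilon$ | $[0,U]$ |
| $0$ | $0$ | – | $\epsilon$ | $[0,U]$ |
| witness | $0$ | $0$ | $\epsilon$ if adjacent, else $[0,\epsilon]$ | $[0,U]$ |
| contender | $U-\Delta$ | $U$ | $U$ if attached to its graph, else $[U,U+\epsilon]$ | $[0,U]$ |

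Define the pseudo-rewards by
$$s_{k,\ell}(0)=2d^+(k,\ell)+\xi,\qquad s_{\ell,k}(1)=1-\max\{2d^-(k,\ell)-\xi,\,0\}.$$
All entries satisfy $0<s(0)\le5\Delta$ and $s(1)\ge1-4\Delta$. Since $5\Delta\rho=\xi/2$, we have the following.

**(∗)** If all means are within $\rho$ of $1/2$, the lower limit in (2) lies in $[d^--\xi,\,d^-]$ and the upper limit lies in $[d^+,\,d^++\xi]$.

Let $\mu$ give mean $1/2+\Delta$ to $\star$, mean $1/2$ to arm $0$ and the contenders, and mean $1/2-\epsilon$ to the witnesses. Let $\lambda^j$ agree with $\mu$, except that contender $j$ has mean $1/2+\Delta+\gamma\epsilon$.

### B.2 What the table allows

**Lemma 1.** Always $\mu\in\mathcal M(s)$. If contender $j$ is attached to a 3-colourable graph, then $\lambda^j\in\mathcal M(s)$. If there is only one graph, the looseness of $(s,\mu)$ is at most $(1+5/m)\Delta$.

*Proof.* Split a probability space into two halves $\Omega_0$ and $\Omega_1$. In $\Omega_0$, take sets $S\subset S'$ of probabilities $\Delta$ and $U$. In $\Omega_1$, take a set $D$ of probability $U$ that contains disjoint sets $E_0,\dots,E_{q-1}$ of probability $\epsilon$ each. Colour each $G^\square$ properly with $q$ colours.

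Let the arms $0$ and $\star$, a witness $a$, and a contender $j$ reward exactly on
$$\Omega_1,\qquad\Omega_1\cup S,\qquad\Omega_1\setminus E_{c(a)},\qquad(\Omega_1\setminus D_j)\cup S',$$
respectively, where $D_j=D$. These rewards have means $\mu$. To obtain $\lambda^j$, use three colours for the graph of $j$, and change only $D_j$ to $E_0\cup E_1\cup E_2$.

In both cases each $d(k,\ell)$ lies in its interval. In particular, adjacent witnesses have different colours, and $E_{c(a)}\subseteq D_j$ whenever $j$ is attached to the graph of $a$. Consistency follows from (∗).

The quantity $\phi_{\ell,k}-\mu_\ell$ is the sum of two slacks in (2): that of the upper limit for $d(\ell,k)$ and that of the lower limit for $d(k,\ell)$. By (∗) it is at most
$$[d^+(\ell,k)-d(\ell,k)]+[d(k,\ell)-d^-(k,\ell)]+2\xi .$$
For two contenders, $d=0$ under the first law, so the brackets sum to $U$. For any other pair, the two interval lengths sum to at most $U$ when there is one graph. Finally, $U+2\xi\le\Delta+5\epsilon$. ∎

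### B.3 What the table implies

**Lemma 2.** Let $\lambda\in\mathcal M(s)$ satisfy $|\lambda_0-1/2|\le\rho/2$. Then $\star$ is strictly better than arm $0$, every witness, and every contender attached to a $\gamma$-far graph.

*Proof.* Take a consistent law with means $\lambda$. By (2), every $d(k,\ell)$ is at most $5\Delta\le\rho/2$. So all means are within $\rho$ of $1/2$, and (∗) gives
$$d^-(k,\ell)-\xi\le d(k,\ell)\le d^+(k,\ell)+\xi.\tag{5}$$
Hence $\lambda_\star\ge\lambda_0+\Delta-2\xi$, while $\lambda_a\le\lambda_0+\xi$ for each witness $a$. This settles arm $0$ and the witnesses.

Let $j$ be attached to a $\gamma$-far graph $G$ on $N$ vertices. For each witness $a$ of $G$, put $A_a=\{R_0=1,R_a=0\}$. By (5), $\Pr(A_a)\ge\epsilon-\xi$. For adjacent $a$ and $b$,
$$\Pr(A_a\cap A_b)=d(0,b)-\Pr(R_0=R_a=1,R_b=0)\le d(0,b)-d(a,b)+d(a,0)\le3\xi .$$
In the same way,
$$\mathbb E[R_j\mathbf 1_{A_a}]=d(j,a)-\mathbb E[R_j\mathbf 1\{R_0=R_a=0\}]\le d(j,a)-d(j,0)+d(a,0)\le3\xi .$$

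Deleting one endpoint of each edge inside a vertex set leaves an independent set. So, at every outcome,
$$\sum_a\mathbf 1_{A_a}-\sum_{ab\in E(G^\square)}\mathbf 1_{A_a\cap A_b}\le(1-\gamma)N\,R_0 .$$
Multiply by $1-R_j$ and take expectations. The graph $G^\square$ has $3N$ vertices and at most $\frac32(q+1)N$ edges, so
$$(1-\gamma)\,d(0,j)\ge3(\epsilon-4\xi)-\tfrac92(q+1)\xi\ge3\epsilon-9q\xi .$$
Therefore
$$d(0,j)\ge(1+\gamma)(3\epsilon-9q\xi)\ge3\epsilon+3\gamma\epsilon-18q\xi=(3+\gamma)\epsilon+2q\xi .$$
It follows that $\lambda_j-\lambda_0=d(j,0)-d(0,j)\le\Delta+\xi-2q\xi<\Delta-2\xi$. ∎

### B.4 From certificates to algorithms, and from algorithms to tests

**Lemma 3.** Let $r\in(0,1)$ and consider a decidable family of tables. Suppose that from each table one can compute an instance $(s,\nu)$ and a set $I$ of at most three arms with the following property: every $\lambda\in\mathcal M(s)$ within $r$ of $\nu$ on $I$ has the same unique best arm as $\nu$. Then these instances have $T^*\le3/(2r^2)$, and one $\delta$-correct algorithm has $\mathbb E\tau=O(r^{-2}\log(1/\delta))$ on all of them.

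*Proof.* By Pinsker's inequality, weight $1/(2r^2)$ on each arm of $I$ satisfies (3).

The algorithm runs LUCB at level $\delta/2$. If $s$ is in the family, it alternates the samples of LUCB with those of a test. In block $i\ge1$, the test draws $\lceil2r^{-2}\log(2^{i+4}/\delta)\rceil$ samples from each arm of $I$. It outputs the best arm of $\nu$ if all block means are within $r/2$ of $\nu$.

By Hoeffding's inequality, some mean in block $i$ errs by more than $r/2$ with probability at most $\delta2^{-i-1}$. A wrong output by the test requires such an error. Under $\nu$, so does a failure to stop at block $i$. Both claims follow. ∎

The input of our construction can be read from its table. So the families used below are decidable by exhaustive search.

**Lemma 4.** Fix $\alpha\in(0,1)$ and an efficient $\delta$-correct algorithm. We are given a rational instance $(s,\mu)$ and rationals $\delta$ and $\kappa$. For $n$ distinct arms $j\neq k^*$, let $\lambda^j$ differ from $\mu$ only at $j$, with $\lambda^j_j>\mu_{k^*}$ and $\mathrm{kl}(\mu_j,\lambda^j_j)\le\kappa$. Suppose that
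$$W=n\,\mathrm{kl}(1-\delta,\delta)/\kappa\ge1.$$
Then a bounded-error test, running in time polynomial in $W$ and the input length, distinguishes the following cases:

- (I) all $\lambda^j$ lie in $\mathcal M(s)$;
- (II) $\mathbb E_\mu\tau\le(1-\alpha)W$.

*Proof.* Take an integer $B\in[16W/\alpha,\,32W/\alpha]$. Put
$$p={\Pr}_\mu(\tau\le B\text{ and the output is }k^*),\qquad w=\mathbb E_\mu\min(\tau,B).$$
In case (II), $w\le(1-\alpha)W$, and Markov's inequality gives $p\ge1-\delta-\alpha/16$.

In case (I), the event defining $p$ has probability at most $\delta$ under each $\lambda^j$. Suppose $p\ge1-\delta-\alpha/8$. Summing Fact 1 over $j$ gives
$$\kappa w\ge n\,\mathrm{kl}(1-\delta-\alpha/8,\delta)\ge(1-\alpha/2)\,n\,\mathrm{kl}(1-\delta,\delta).$$
The last step uses the convexity of $\mathrm{kl}(\cdot,\delta)$, whose derivative at $1-\delta$ is $2\log\frac{1-\delta}\delta\le4\,\mathrm{kl}(1-\delta,\delta)$. So in case (I), either $p<1-\delta-\alpha/8$ or $w\ge(1-\alpha/2)W$.

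The algorithm sees one arm per round, so it can be simulated from $\mu$ alone. A number of truncated runs depending only on $\alpha$ estimates $p$ and $w/W$ well enough to separate the cases. ∎

## Appendix C. Proof of Theorem 1

We may assume that $\alpha$ is rational. Take $q$ and $\gamma$ from Fact 2, and set $m=\lceil100q/\alpha\rceil$ and $\Delta_0=\rho/10$.

Given a graph $G$ on $N$ vertices, put $K=\lceil50N/\alpha\rceil$. Apply the construction to $G$ alone, with gap $\Delta(K)$ and
$$n=K-3N-2\ge(1-\alpha/10)K$$
contenders. The family consists of the instances $(s,\mu)$ for which $G$ is $\gamma$-far.

Part (a) follows from the construction and Lemma 1. Part (b) follows from Lemmas 2 and 3, with $I=\{0\}$ and $r=\rho/2$.

For (c), let $y=\Delta+\gamma\epsilon\le(1+\alpha/400)\Delta$. Since $\Delta\le10^{-6}\alpha$,
$$\mathrm{kl}(\tfrac12,\tfrac12+y)=-\tfrac12\log(1-4y^2)\le\frac{2y^2}{1-4y^2}\le\kappa:=2\Delta^2(1+\alpha/10).$$
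The alternatives $\lambda^j$ show that $T^{\rm ind}\ge n/\kappa=\Omega(K/\Delta^2)$. For large $K$, (4) gives $T^{\rm ind}\le(1+\alpha/10)K/(2\Delta^2)$. So $W=n\,\mathrm{kl}(1-\delta,\delta)/\kappa$ satisfies
$$(1-\alpha/2)W\ge(1-\alpha)T^{\rm ind}\,\mathrm{kl}(1-\delta,\delta).\tag{6}$$

Suppose an efficient $\delta$-correct algorithm violates (c). By (6), every large $\gamma$-far graph gives case (II) of Lemma 4, with $\alpha/2$ in place of $\alpha$. By Lemma 1, every 3-colourable graph gives case (I). The input length and $W$ are polynomial in $N$. Fact 2 now gives NP ⊆ BPP. ∎

## Appendix D. Proof of Proposition 1

**A perturbation bound.** Let $H(y,z)=-y\log z-(1-y)\log(1-z)$. Suppose $|y-x|\le\theta\min(x,1-x)$ with $\theta<1$. Then $H(y,z)\ge(1-\theta)H(x,z)$ and $H(y,y)\le H(y,x)\le(1+\theta)H(x,x)$. Hence $\mathrm{kl}(y,z)\ge(1-\theta)\mathrm{kl}(x,z)-2\theta$.

So if $v$ is sufficient for a vector $x$, and $\|y-x\|_\infty\le\theta\sigma(x)$, then every alternative $\lambda$ to $x$ satisfies
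$$\sum_kv_k\,\mathrm{kl}(y_k,\lambda_k)\ge1-\theta(1+2\|v\|_1).\tag{7}$$

**Correctness.** Condition on $x$ and suppose step 2 is reached. We have $Z\ge8$, and (4) gives $\|v\|_1\le Z+1$. So the right side of (7) is at least $1-3Z\theta$.

Suppose the true means $\lambda$ are an alternative to $x$. Let $y_k$ be the point of $[x_k-2\eta,x_k+2\eta]$ nearest to $\lambda_k$. By Chernoff's bound and independence, step 3 accepts with probability at most
$$\exp\Big(-\sum_kn_k\,\mathrm{kl}(y_k,\lambda_k)\Big)\le e^{-L}\le\delta2^{-j}.$$
Summing over $j$ proves correctness.

**Sample cost.** Write $T(\cdot)=T(\mathcal N(s),\cdot)$. Step 2 costs at most $cL+K(h+1)$ samples, where
$$c=\frac{\|v\|_1}{1-3Z\theta}\le T(x)+\frac\beta4+12Z^2\theta=T(x)+0.31\beta\le2Z\le\frac{\beta2^j}{400}.$$
The last inequality follows from the test in step 1.

Call a phase *accurate* if $\|x-\mu\|_\infty\le\eta$. By Hoeffding's inequality, a phase is inaccurate with probability at most $16^{-j}$. An accurate phase that reaches step 3 rejects with probability at most $16^{-j}$.

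Suppose an accurate phase reaches step 2. Then $x$ and $\mu$ have the same best arm, and $\sigma(\mu)\ge\sigma(x)/2$. Thus $\|x-\mu\|_\infty\le\theta\sigma(\mu)$ and $T(\mu)\le4Z$. Applying (7) at $\mu$ and rescaling gives
$$T(x)\le\frac{T(\mu)}{1-9Z\theta}\le T(\mu)+40Z^2\theta=T(\mu)+\beta/5 .$$

At most one phase is both accurate and accepted. Phase $j$ contains any other execution of step 2 with probability at most $2\cdot16^{-j}$. So the expected coefficient of $\log(1/\delta)$ is at most
$$T(\mu)+0.51\beta+\sum_j2\cdot16^{-j}\,\beta2^j/400\le T(\mu)+\beta .$$

The remaining cost of phase $j$ is $O(K(K+j)4^j)$. Let $j_0$ be least with $2^{-j_0}\le\beta\sigma(\mu)^5/(12800K^2)$. For $j\ge j_0$, an accurate phase has $\sigma(x)\ge\sigma(\mu)/2$ and passes step 1. Phase $j+1$ is therefore reached with probability at most $2\cdot16^{-j}$. The remaining costs have total expectation $O(K(K+j_0)4^{j_0})$, which is polynomial.

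**Running time.** At step 2, $1/\sigma(x)$ is at most the number of samples already drawn. Put $\zeta=2^{-\lceil20K/(\beta\sigma(x))\rceil}$. Then $\mathrm{kl}(x_k,z)\ge8K/\beta$ for all $z\notin[\zeta,1-\zeta]$.

Let $\hat k$ be the best arm of $x$. For each $\ell$ such that some point of $\mathcal N(s)$ has $\lambda_\ell>\lambda_{\hat k}$, put
$$Q_\ell=\{\lambda\in\mathcal N(s)\cap[\zeta,1-\zeta]^K:\ \lambda_\ell\ge\lambda_{\hat k}\}.$$
By convexity, each point of $Q_\ell$ is a limit of alternatives. So every sufficient $v$ satisfies the inequality in (3) on all $Q_\ell$. Conversely, if $v\ge0$ satisfies it on all $Q_\ell$, then adding $\beta/(8K)$ to each coordinate makes $v$ sufficient.

It remains to minimize $\|v\|_1$ over $[0,Z+1]^K$ under these constraints, to within $\beta/8$. The feasible set is convex and contains the cube $[\sigma(x)^{-2},\sigma(x)^{-2}+1]^K$. Separating from it requires minimizing a convex function over each $Q_\ell$. That function has a Lipschitz constant of polynomial bit length, and $Q_\ell$ has a polynomial-time separation oracle. The ellipsoid method [26] solves both problems to exponentially small error in polynomial time. A final rescaling of $v$ restores exact feasibility. ∎

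## Appendix E. Proof of Theorem 2

**(a)** Let $\ell$ attain $V$, and put $y=d(k^*,\ell)/\Delta_\ell=\sqrt V$. The claim is trivial if $y\le300$, so assume $y>300$.

Let $P'$ be the restriction of $P$ to $\{R_\ell=1,R_{k^*}=0\}$. Let $Q$ be the law of the coordinatewise minimum of two independent draws from $P$. Let $O$ be the point mass at the zero vector. Put
$$M=P'+4Q+6\,O.$$

Fix an ordered pair $(k,j)$ and write $p_{ab}=P(R_k=a,R_j=b)$. Define $q_{ab}$ and $m_{ab}$ in the same way from $Q$ and $M$. Then
$$q_{11}=p_{11}^2,\qquad q_{10}=p_{10}(\mu_k+p_{11}),\qquad q_{01}=p_{01}(\mu_j+p_{11})\le\tfrac32p_{01}.$$
Since $P'\le P$, $\mu_k\ge1/4$ and $p_{00}\le3/4$, we get
$$m_{11}p_{10}-m_{10}p_{11}\le(1-4\mu_k)p_{11}p_{10}\le0,$$
$$m_{01}p_{00}-m_{00}p_{01}\le7p_{01}p_{00}-6p_{01}\le0 .$$
These inequalities say that no pairwise conditional mean is larger under $M$ than under $P$. So the normalization of $P+tM$ is consistent with $s$ for every $t\ge0$.

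Take $t=2/y$, and let $\lambda$ be the resulting means. Before normalization, the mean of $\ell$ minus the mean of $k^*$ is
$$-\Delta_\ell+t\big(d(\ell,k^*)-4(\mu_{k^*}^2-\mu_\ell^2)\big)\ge\Delta_\ell\big(t(y-7)-1\big)>0 .$$
So $\lambda$ is an alternative. The mass of $M$ is at most 11, so $\|\lambda-\mu\|_\infty\le22/y<1/8$. For every $k$,
$$\mathrm{kl}(\mu_k,\lambda_k)\le\frac{(\mu_k-\lambda_k)^2}{\lambda_k(1-\lambda_k)}\le\frac{4500}{y^2}.$$
Hence $T^*\ge V/4500$.

**(b)** Fix $\ell\ne k^*$ and put
$$g(z)=(1-s_{\ell,k^*}(1))\,z-s_{\ell,k^*}(0)\,(1-z).$$
Then $g(\mu_{k^*})=\mu_{k^*}-\phi_{\ell,k^*}\ge\alpha\Delta_\ell>0$. At $z=\mu_{k^*}$, the first product is at most $d(k^*,\ell)$ by (2), and the second is smaller than the first. Since $\mu_{k^*}\in[1/4,3/4]$, the slope of $g$ lies in $[0,8d(k^*,\ell)]$.

If $\lambda\in\mathcal N_2(s)$ has $\lambda_\ell>\lambda_{k^*}$, then $g(\lambda_{k^*})\le\lambda_{k^*}-\lambda_\ell<0$. Thus $|\lambda_{k^*}-\mu_{k^*}|\ge\alpha/(8\sqrt V)$, and $\mathrm{kl}(\mu_{k^*},\lambda_{k^*})\ge\alpha^2/(32V)$. So weight $32V/\alpha^2$ on $k^*$ satisfies (3).

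The final assertion follows from (a), (b) and Proposition 1. ∎

## Appendix F. Proof of Theorem 3

**(a)** The class has bounded treewidth [27], and a tree decomposition of bounded width can be found in polynomial time [28].

Introduce a distribution on the reward vectors of each bag. Require neighbouring bags to agree on their intersection. For each edge of the correlation graph, impose (1) in a bag containing that edge. This is a linear program of polynomial size.

Bag distributions that agree along the tree extend to a joint law [18]. So the projection of this program onto the means is exactly $\mathcal M(s)$. Apply Proposition 1, using the cube as the relaxation for tables of larger treewidth.

**(b)** We may assume $\alpha<1$. Let $G$ be a planar graph on $N$ vertices, with an edge $e=uv$ such that $G-e$ is 3-colourable. We show how to decide whether $G$ is 3-colourable. This suffices: adding the edges of any planar graph one at a time, and stopping at the first negative answer, then decides planar 3-colourability. That problem is NP-complete [29].

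*The table.* Replace each vertex by a strip of $18N$ numbered arms, and join arms whose numbers differ by 1 or 2. The *colour* of an arm is its number modulo 3.

For each edge other than $e$, and each colour, join an arm of that colour in one strip to an arm of that colour in the other. Along $e$, choose an arm $X$ of colour 0 in the strip of $u$ and an arm $Y$ of colour 1 in the strip of $v$. Join each of $n$ contenders to both $X$ and $Y$. Add an isolated arm $\star$.

These choices can be made so that the graph is planar. Draw each strip in a small disc around its vertex, with the odd-numbered arms in order along one side. Any three consecutive odd-numbered arms carry all three colours. At most $3N$ connections enter the disc, counting the bundle of contenders as one. Attach them in order to successive triples of odd-numbered arms.

Set $s_{\ell,k}(1)=0$ for joined arms, and set every other entry to 1. A law is consistent exactly when joined arms never reward together. Let $\mu_\star=0.4$ and let all other means be $1/3$.

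*Feasible means.* Take a proper 3-colouring of $G-e$ and permute the colours uniformly at random. In each strip, let the arms with the colour of its vertex reward. Each strip arm has mean $1/3$. The event $\{R_X=R_Y=0\}$ has probability at least $1/3$, which leaves room for the contenders. So $\mu\in\mathcal M(s)$.

If $G$ is 3-colourable, start from a colouring of $G$. Then $\Pr(R_X=R_Y=1)=1/6$, so $\Pr(R_X=R_Y=0)=1/2$. Any one contender can now have its mean raised to $1/2$. This is case (I) of Lemma 4, with $\kappa=1$.

*The other case.* Suppose $G$ is not 3-colourable. Let $\lambda\in\mathcal M(s)$ be within $r=1/(1000N^2)$ of $\mu$ on all arms other than the contenders.

Among three consecutive arms of a strip, exactly one rewards with probability at least $1-3r$. So, with probability at least $1-54N^2r=0.946$, this holds for all such triples. On that event, each strip rewards on exactly one colour class, and these colours form a proper colouring of $G-e$. The vertices $u$ and $v$ must then have the same colour, so $X$ and $Y$ do not both reward.

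Every contender therefore has mean at most
$$1-\lambda_X-\lambda_Y+0.054<0.39<\lambda_\star.$$
So $\star$ is best under $\lambda$. Pinsker's inequality gives $T^*\le(18N^2+1)/(2r^2)=O(N^6)$.

*Conclusion.* Take $n=N^c$ for an integer $c>6/\alpha$. In the second case, a $K^{1-\alpha}$-optimal algorithm has
$$\mathbb E\tau\le o(n)\log(1/\delta)+\mathrm{poly}(K).$$
Choose $\log(1/\delta)$ polynomially bounded and larger than the additive term. Then $\mathbb E\tau\le W/2$ for large $N$, which is case (II). Lemma 4 decides the problem with bounded error in polynomial time. It uses correctness only on this planar table. ∎

## Appendix G. Proofs for Section 6

**Proof of Theorem 4.** Use the construction with $q,\gamma$ from Fact 2, $m=q+1$ and $\Delta=\rho/10$. The family consists of the instances $(s,\lambda^j)$ in which contender $j$ is attached to a 3-colourable graph and every other contender is attached to a $\gamma$-far graph. The smallest gap is the constant $\gamma\epsilon$. Lemmas 2 and 3, with $I=\{0,\star,j\}$ and $r=\gamma\epsilon/4$, give the upper bound.

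Suppose an efficient algorithm succeeds with at most $K^{1-\alpha}$ samples, where we may assume $\alpha<1$. Let $\varphi$ be a large formula with a unique solution $z\in\mathbb F_2^N$. Choose $A\in\mathbb F_2^{b\times N}$ uniformly. Index $n=2^b$ contenders by $y\in\mathbb F_2^b$, and attach $y$ to the graph that Fact 2 assigns to the circuit $\varphi(x)\wedge[Ax=y]$. Then $(s,\lambda^{Az})$ is in the family.

For $b\le|\varphi|$ we have $K\le n|\varphi|^c$, with $c$ an absolute constant. So some $b=O(\log|\varphi|)$ ensures both $n\ge|\varphi|$ and $K^{1-\alpha}+1\le n/3$.

Run the algorithm on $s$ for at most $K^{1-\alpha}$ samples, but draw the rewards from $\mu$. This run can be coupled with a run on $\lambda^{Az}$ so that the two agree until arm $Az$ is pulled. With probability at least $2/3$, that arm is therefore pulled or output. Choose $\hat y$ uniformly among the contenders pulled or output, and arbitrarily if there are none. Then $\Pr(\hat y=Az)\ge2/n$.

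For an independent uniform nonzero $w\in\mathbb F_2^b$,
$$\mathbb E(-1)^{w\cdot(\hat y-Az)}=\frac{n\Pr(\hat y=Az)-1}{n-1}\ge\frac1n .$$
The vector $A^\top w$ is uniform, and $(w,A)$ is easy to sample given its value. So $w\cdot\hat y$ predicts $(A^\top w)\cdot z$ with advantage at least $1/(2n)$. Fact 5 recovers $z$, and Fact 4 gives NP = RP. ∎

**Proof of Corollary 1.** Repeat Appendix C with the graphs and constants of Fact 3. A set of at most $cN$ arms involves at most $cN$ vertices. The entries among these arms are the same as in the table built from the subgraph induced on those vertices, which is 3-colourable. By Lemma 1, every $\lambda^j$ lies in $\mathcal M_{\lfloor cN\rfloor}(s)$.

If $\mathbb E_\mu\tau<\infty$, apply Fact 1 at time $\min(\tau,B)$, sum over $j$, and let $B\to\infty$. This gives $\mathbb E_\mu\tau\ge W$. The claim follows from (6) and $K=O(N/\alpha)$. ∎

**Proof of Corollary 2.** An algorithm that is correct on $[0,1]^K$ is correct on Bernoulli laws, so (c) is unchanged.

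For (b), let $R\in[0,1]^K$ have a consistent law, and put $\tilde R_k=\mathbf 1\{R_k=1\}$. Since $\tilde R\le R$, the law of $\tilde R$ is consistent with the original table. Write $\tilde\lambda$ for its means, and suppose $|\tilde\lambda_0-1/2|\le\rho/2$.

Then (5) holds for $\tilde R$. It also holds with $\mathbb E[R_k(1-\tilde R_\ell)]$ in place of $d(k,\ell)$. The upper bound comes from the extended table, and the lower bound from $R_k\ge\tilde R_k$. So for any witness $a$,
$$\mathbb ER_\star\ge\tilde\lambda_0+\Delta-2\xi,\qquad\mathbb ER_a\le\tilde\lambda_0+\xi,\qquad\mathbb ER_0\le\tilde\lambda_a+\epsilon+\xi\le\tilde\lambda_0+\epsilon+2\xi .$$

For a contender $j$, repeat the proof of Lemma 2. Use $\tilde R$ for arm $0$ and the witnesses, and keep $R_j$ itself. That argument uses only $0\le R_j\le1$, and it gives $\mathbb ER_j<\tilde\lambda_0+\Delta-2\xi$. Hence $\star$ is best, and the algorithm of Lemma 3 applies with samples of $\tilde R_0$. ∎
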